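# On Deletions and Parallelism in the Semi-Streaming Model: A Round-Optimal Simulation of Deterministic Algorithms That Tolerate Repeated Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a general transformation of semi-streaming algorithms into parallel ones. Suppose that a deterministic algorithm uses O(n · polylog n) space and p ≤ polylog n passes, and is correct on all streams of length n^{O(p)} in which edges may be repeated. We show that, with high probability, a correct answer can be obtained from O(p log n / log log n) rounds of O(n · polylog n) tests of the form "does the graph contain an edge of this set?" This holds for every graph problem, including approximation, search and promise problems. It also holds for randomized algorithms that remain correct when the stream is arranged after their coins are tossed. Every such algorithm therefore yields a semi-streaming algorithm that handles edge deletions in O(p log n / log log n) passes, and a parallel algorithm with that many rounds and near-linear memory per machine. The transformation may take exponential time. We prove that the number of rounds of tests is optimal up to a constant factor for every such p. For p = 1, a known lower bound shows that the number of passes is optimal too.

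## 1 Introduction

The semi-streaming model of Feigenbaum, Kannan, McGregor, Suri and Zhang [11] allows a few passes over the edges of an n-vertex graph and O(n · polylog n) bits of memory. Their algorithms for matchings, spanners and articulation points are sequential in an apparently essential way: what happens to an edge depends on the decisions made about all earlier edges.

Such algorithms are hard to carry over to two neighboring models. In a dynamic stream [2], an edge on which later decisions were based may be deleted. In a parallel computation [16], the edges are spread over many machines that cannot take turns. Algorithms have been transferred to these models one problem or one family at a time [2, 15, 16], and the transfer has a price. A constant approximation to maximum matching takes one pass without deletions and Θ(log log n) passes with them [5]. For minimum spanning trees, one pass becomes Θ(log n / log log n) [2, 7]. It is natural to ask whether some other problem pays much more.

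Two kinds of general results are known. Feldman et al. [12] proved that a deterministic one-pass algorithm for a total symmetric function can be replaced by a single distributed aggregation. They also showed that this fails for promise problems and for problems with several acceptable answers. Li, Nguyen and Woodruff [17], followed by [3, 13], converted streaming algorithms into linear sketches, but they start from algorithms that already handle deletions. The semi-streaming setting adds a difficulty of its own. A simulation that squares the space is useless, because the whole graph then fits in memory.

We show that, under two hypotheses on the algorithm, no problem pays more than minimum spanning tree. Our main result simulates p ≤ polylog n passes by O(p log n / log log n) rounds of non-adaptive emptiness tests, and increases the space only by a polylogarithmic factor. A round of tests takes one pass over a dynamic stream, or O(1) parallel rounds. If the space may grow by a further factor n^γ, then O(p/γ) rounds suffice. We complement this with a matching lower bound on the number of rounds of tests.

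The first hypothesis is that the algorithm tolerates repeated edges on streams of length n^{O(p)}. This asks for more than [11], where a stream is a permutation of the edges. Polynomial length is enough if the algorithm does not rely on seeing the same stream in every pass. The second hypothesis is that the algorithm is deterministic, or at least does not rely on hiding its coins from whoever arranges the stream. The matching, spanner and connectivity algorithms of [11] satisfy both. Our simulation is explicit and space-efficient, but it is not time-efficient.

Several ingredients come from earlier work. Sampling and discarding settled edges is the filtering method of [15, 16]. Reweighting unsettled edges goes back to Clarkson [9] and is used for streaming in [4]. Chakrabarti and Kale [8] exploited the inability of deterministic algorithms to tell repetition from novelty. The proof of Lemma 2 combines the symmetrization of [18] with the pairing of a forward and a reverse martingale used in [1]. Our contribution is to make filtering work for an arbitrary algorithm, in near-linear space, and consistently across passes.

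## 2 Preliminaries

Let U be the set of possible edges on n vertices, and let N = |U|. Edges may carry a direction and an O(log n)-bit weight, and we assume n ≤ N ≤ poly(n). A graph is a subset G ⊆ U. A *problem* specifies the acceptable answers for each G. A promise is expressed by accepting every answer on graphs that violate it. Logarithms are binary unless marked otherwise, and Õ hides factors of polylog n.

**Definition 1.** For a word x over U, let set(x) be its set of letters. A *stream of G* is a word x with set(x) = G. A *dynamic stream of G* is a sequence of insertions and deletions in which every edge of G has a positive final balance and every other edge has balance zero.

**Definition 2.** A deterministic *p-pass, S-bit algorithm* A reads the same stream x p times, uses S bits of space, and returns A(x). It *solves* a problem if A(x) is acceptable for G whenever x is a stream of G of length at most

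L_p = ((p+1)N)^{p+2}.

A randomized algorithm tosses its coins at the start and stores them. It is *robust with error δ* if, for every G, with probability at least 1 − δ the coins make it correct on all such streams of G simultaneously. We use the same terms for dynamic streams. An algorithm is *semi-streaming* if S = Õ(n).

A deterministic algorithm that solves a problem is thus robust with error 0. We write q·x for the memory state reached from state q by reading x. The state includes the number of the current pass. If A loops or exceeds its space on an illegal input, we send it to a dead state, so q·x is always defined.

**Definition 3.** A *test* is a set W ⊆ U, and it is *positive* if W ∩ G ≠ ∅. A *testing algorithm* works in rounds. In each round it names a collection of tests and then learns which are positive. Tests are named implicitly: membership in each is computed from the algorithm's memory, within its space bound.

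These tests are the OR queries of [6].

To see why a simulation by tests must assume tolerance of repetitions, consider counting the edges. This takes O(log n) bits if every edge appears once. Now let two parties hold graphs G₁ and G₂. They can answer a test on G₁ ∪ G₂ with two bits, and |G₁ ∪ G₂| tells them whether the graphs are disjoint. Counting therefore needs Ω(N) tests [14].

## 3 Simulating Passes by Tests

Fix a deterministic p-pass, S-bit algorithm A, with p ≤ N and S ≥ p log N. Fix also an integer D with 2 ≤ D ≤ N, which trades space for rounds. Let R be the least power of two that is at least 6N³, and put

- M = (p+1)N and T = ⌊log_D N⌋ + 1,
- ε = 1/(144 pD log R),
- B = ⌈(4/ε) ln(2^{2S+1} M^p pTN)⌉ = O(pDS log N).

### 3.1 Hiding an Edge in a Sample

We first recall how tests produce a random edge. The method is the usual isolation technique (see, for example, [6]). For weights w on U, we write w(G) for the total weight of G.

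**Algorithm 1 (Draw).** The input is a weight function w ≥ 1 on U.

1. Choose s uniformly from {0, …, log R − 1}. Choose h : U → {0, …, R − 1} with uniform, pairwise independent values. Let W = {e : h(e) < 2^s ⌊w(e)⌋}.
2. For each of the ⌈log N⌉ bit positions in the name of an edge, split W according to that bit and test both parts.
3. If exactly one part is positive at every position, return the edge spelled by the positive parts. Otherwise return a blank.

A draw uses O(log N) non-adaptive tests and O(log N) random bits.

**Lemma 1.** Algorithm 1 returns an edge of G or a blank. If w(G) ≤ R/2, it returns each e ∈ G with probability at least w(e)/(16 w(G) log R).

*Proof.* Two distinct edges differ in some bit, so e is returned exactly when W ∩ G = {e}. Suppose G ≠ ∅. For some s in the given range, the numbers π_e = 2^s ⌊w(e)⌋/R, for e ∈ G, have a sum in (1/4, 1/2]. For this s we have π_e ≥ w(e)/(8w(G)). By pairwise independence,

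Pr[W ∩ G = {e}] ≥ π_e (1 − Σ_{e′∈G} π_{e′}) ≥ π_e/2.

This s is chosen with probability 1/log R. ∎

A *sample* is a pair (Y, X), where X is the set of outcomes of 2B independent draws and Y is the set of outcomes of the first B. Let χ assign a color to every set of edges. An edge e is *hidden* under χ if some set Z satisfies

e ∈ Z ⊆ X ∪ {e} and χ(Z) = χ(Y).

We call Z a *disguise* of e. An edge with no disguise is *exposed*.

In our application, χ(Z) is the state of A after it reads a word determined by Z. The state may change with every edge, as it does when A keeps a counter or a checksum. A disguise cancels the effect of e by changing which sampled edges accompany it. The next lemma shows that almost every edge has one. Its failure probability is small enough for a union bound over all states of A, although B is only about S.

**Lemma 2.** Let χ color the subsets of a finite set Ω with at most 2^S colors. Let (Y, X) be a sample drawn from a distribution μ on Ω. The probability that the exposed elements have μ-measure greater than ε is at most 2^{S+1} exp(−εB/4).

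*Proof.* Call the draws y₁, …, y_B, z₁, …, z_B. Let Y = {y₁, …, y_B} and X_s = Y ∪ {z₁, …, z_s}, so that X = X_B. Fix a color c. Say that an element is *alive in X_s* if it belongs to a subset of X_s of color c. Let J_s indicate that y_s is alive in X_s, and let I_s indicate that z_s is not alive in X_s. We consider two products.

The first is P = ∏_s J_s 2^{I_s}.

*Claim:* E[P] ≤ 1.

*Proof of claim:* Condition on the unordered pairs {y_s, z_s}. Their orientations are then independent and uniform. The set X_s contains both members of pairs 1, …, s, so it depends only on the orientations of pairs s+1, …, B. Fix those orientations and consider the s-th factor of P. It is 1 if both members of pair s are alive in X_s, and 0 if neither is. Otherwise it is 0 or 2 with equal probability. Its conditional mean is therefore at most 1. Factors of larger index do not depend on the orientation of pair s. Averaging over the orientations of pairs 1, 2, …, B in turn proves the claim.

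For V ⊆ Ω, let F(V) be the set of elements e for which no Z with e ∈ Z ⊆ V ∪ {e} has color c. The set F(V) shrinks as V grows. Put ε_s = μ(F(X_{s−1})). Given Y and z₁, …, z_{s−1}, we have I_s = 1 with probability exactly ε_s. Hence the second product,

Q = ∏_s 2^{−I_s}/(1 − ε_s/2),

has mean 1.

Now suppose that χ(Y) = c and that the exposed set, which is then F(X), has measure greater than ε. Every J_s is 1, because Y itself has color c. Every ε_s exceeds ε. Thus

PQ ≥ (1 − ε/2)^{−B} ≥ exp(εB/2),

and one of P and Q is at least exp(εB/4). By Markov's inequality, this has probability at most 2 exp(−εB/4). Summing over the colors gives the lemma. ∎

We apply Lemma 2 with Ω consisting of U and the blank, and with colorings that ignore the blank. Blanks can then be discarded from the sample.

### 3.2 The Simulation

We construct a family of words on which A gives a single, known answer. We then show that the family contains a stream of G, although we never learn which one. Since all passes must read the same word, each pass may only narrow the family left by the previous one. The following notion keeps track of the freedom that remains.

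A *block* is a pair (K, φ), where K ⊆ U and φ assigns a word to every Z ⊆ U. It is *based on* H ⊆ U if

Z ∩ K ⊆ set(φ(Z)) ⊆ Z ∪ H for every Z.

We say that the block *covers* the edges of K. The *trivial block* has K = U, and its word φ(Z) lists Z in a fixed order. It is based on ∅.

**Algorithm 2 (Merge).** The input is a sequence of blocks (K₁, φ₁), …, (K_M, φ_M), a state q₁, and a sample (Y, X).

1. For c = 1, …, M, let χ_c(Z) = q_c·φ_c(Z) and q_{c+1} = χ_c(Y).
2. Call e *available at position c* if e ∈ K_c and e is hidden under χ_c. In that case, let Z_{c,e} be its lexicographically first disguise.
3. Let K be the set of edges that are available at N or more positions.
4. To define φ(Z), go through Z ∩ K in order, and give each edge the first unused position at which it is available. At position c, write φ_c(Z_{c,e}) if c was given to e, and φ_c(Y) if c is unused. Concatenate these M words.
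5. Return the block (K, φ) and the state q_{M+1}.

Step 4 always finds a position, because fewer than N positions have been used before any given edge.

**Lemma 3.** Every word φ(Z) has the form φ₁(Z₁)⋯φ_M(Z_M) and takes q₁ to q_{M+1}. If the input blocks are based on H, then (K, φ) is based on H ∪ X.

*Proof.* By the definition of a disguise, the word written at position c takes q_c to q_{c+1}. Its letters lie in X ∪ H, except possibly for the edge of Z that was given position c. That edge belongs to Z_{c,e} ∩ K_c, so it does occur. ∎

**Algorithm 3 (Simulation).**

1. Create T *segments*, each a sequence of M^p trivial blocks. Set w(e) = 1 for all e ∈ U. Let q be the initial state of A.
2. For i = 1, …, p:
   - (a) For j = 1, …, T, perform *round (i, j)*:
     - Obtain a sample (Y, X) from 2B parallel calls to Algorithm 1.
     - Divide segment j into consecutive groups of M blocks. From left to right, replace each group by the block that Algorithm 2 returns for the group, the state q and this sample. After each call, let q be the returned state.
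     - Let g_{ij}(e) be the fraction of all positions c in these calls at which e was exposed under χ_c. Multiply w(e) by 1 + 9D·g_{ij}(e).
   - (b) Apply the end-of-pass computation of A to q.
3. Return the answer that A gives in state q.

After iteration i, each segment has M^{p−i} blocks, which we call *level-i blocks*. At the end, segment j is a single block (K^j, φ^j). Let H ⊆ G be the set of all edges drawn, and let K\* = K¹ ∪ ⋯ ∪ K^T.

**Lemma 4.** Every graph G′ with H ⊆ G′ ⊆ K\* has a stream x of length at most L_p such that A(x) is the output of Algorithm 3.

*Proof.* Let 𝒲_i be the set of words obtained by concatenating one word from each level-i block, in order, over all segments. By Lemma 3, 𝒲_i ⊆ 𝒲_{i−1}. Moreover, every word of 𝒲_i takes the value of q before step 2(a) of iteration i to its value after that step. By induction on i, the run of A on any x ∈ 𝒲_p has the same states between passes as Algorithm 3. It therefore gives the same answer.

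Take x = φ¹(G′)⋯φ^T(G′). The final blocks are based on H, so

G′ = G′ ∩ K\* ⊆ set(x) ⊆ G′ ∪ H = G′.

The length of x is at most TM^pN ≤ L_p. ∎

**Lemma 5.** With probability at least 1 − 1/N, we have G ⊆ K\*.

*Proof.* Assume G ≠ ∅. Call round (i, j) *good* if the following holds for every level-(i−1) block (K, φ) of segment j and every state q′: the edges of G that are exposed under Z ↦ q′·φ(Z) have weight at most w(G)/(9pD). Here w is the weight function at the start of the round.

A good round multiplies w(G) by at most 1 + 1/p. As long as all rounds are good, then,

w(G) ≤ N(1 + 1/p)^{pT} < N·3^T ≤ 3N³ ≤ R/2.  (1)

Condition on a history of good rounds. This fixes the weights and the blocks of the next round before its sample is drawn. By (1) and Lemma 1, a subset of G that a draw hits with probability at most ε has weight at most 16ε·w(G) log R = w(G)/(9pD). By Lemma 2, the next round fails to be good with probability at most

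M^p · 2^S · 2^{S+1} exp(−εB/4) ≤ 1/(pTN).

So all pT rounds are good with probability at least 1 − 1/N. We show that this forces G ⊆ K\*.

Let f_{ij}(e) be the fraction of level-i blocks in segment j that do not cover e. Thus f_{0j}(e) = 0. If a merged block does not cover e, then e is unavailable at more than M − N = pN of its M positions. At each such position, either the old block does not cover e or e is exposed. Averaging over the groups of the segment gives

f_{ij}(e) ≤ (1 + 1/p)(f_{i−1,j}(e) + g_{ij}(e)).

Since (1 + 1/p)^p < 3, it follows that

f_{pj}(e) ≤ 3 Σ_i g_{ij}(e).  (2)

Suppose that some e ∈ G is not in K\*. Then f_{pj}(e) = 1 for every j. By (2),

∏_i (1 + 9D·g_{ij}(e)) ≥ 1 + 3D for every j.

The final weight of e therefore exceeds (3D)^T > N·3^T. This contradicts (1). ∎

**Theorem 1.** Let A be a deterministic p-pass, S-bit algorithm with p ≤ N and S ≥ p log N, and let 2 ≤ D ≤ N. Algorithm 3 uses p(⌊log_D N⌋ + 1) rounds, O(pDS log² N) tests per round, and O(p²DS log³ N) bits of space. For every G, with probability at least 1 − 1/N, it returns A(x) for some stream x of G of length at most L_p. The stream x may repeat edges.

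*Proof.* Correctness follows from Lemmas 4 and 5. The numbers of rounds and tests are immediate. It remains to bound the space.

The blocks and weights are never written down. We store all samples, the starting state of each pass, and the random bits of the current round. These occupy O(pTB log N) bits.

A level-i block is named by an index of O(p log M) bits. We need two operations on it: deciding whether it covers a given edge, and producing φ(Z) letter by letter when |Z| ≤ 2B + 1. Both reduce to the same operations at level i − 1, as follows.

- To recover q_c, run pass i on the words φ(Y) of the preceding level-(i−1) blocks, using for each block the sample of its segment.
- To find the first disguise of e, or to learn that none exists, enumerate the subsets of X ∪ {e}.
- To decide whether e is covered, count the positions at which it is available.
- To carry out step 4 of Algorithm 2, keep a table of |Z| positions.

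Each level needs O(B log N) bits in addition to its calls to the level below. The recursion therefore needs O(pB log N) bits. Finally, w(e) is a product of at most pT rationals, each found by counting positions, and can be computed exactly in O(pTS) further bits. The total is O(pTB log N) = O(p²DS log³ N). ∎

Suppose that A remains correct when each pass reads a different stream of G. We may then apply Theorem 1 to each pass separately, regarding the final state as the answer. The factors of p disappear from the space and from the number of tests per round, and only streams of length at most L₁ = 8N³ arise. Doubling B keeps the total error below 1/N.

The enumeration of disguises takes exponential time. For a polynomial-time one-pass algorithm, however, the existence of a disguise is an NP question. In that case the simulation runs in polynomial time given an NP oracle.

### 3.3 Lower Bounds

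We next show that every pass, and not just the first, can cost a logarithmic number of rounds.

**Theorem 2.** Let n be sufficiently large, and let p and D be positive integers with p log n ≤ D ≤ n^{1/24}. Some problem on n-vertex graphs has both of the following properties.

- It has a deterministic p-pass, O(n log n)-bit algorithm that is correct on all streams.
- Every testing algorithm for it with at most nD tests per round and success probability at least 1/2 needs at least p⌊log n/(24 log D)⌋ rounds.

*Proof.* Put Δ = D⁶, h = ⌊log n/(24 log D)⌋ and Λ = Δ^h ≤ n^{1/4}. The graph is bipartite, with k = ⌊n/2⌋ vertices on the left. For every left vertex v, every i ∈ {1, …, p} and every a ∈ {0, …, Λ−1}, reserve a *table* (v, i, a) of Λ possible edges at v, numbered from 0. The tables can be disjoint, since pΛ² ≤ n/2. The *value* of a table is the largest number of an edge present in it, or 0 if none is present.

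For each v, let a₀ = 0, and let a_i be the value of table (v, i, a_{i−1}). The problem is to output a_p for every v. A streaming algorithm computes all the values a_i in pass i.

*The input distribution.* Let η = 1/(10ph). Give every table h independent *symbols*. A symbol is STOP with probability η, and is otherwise a uniform digit in base Δ. The value x of the table has these symbols as its digits, most significant first, except that all digits from the first STOP onward equal Δ − 1. The edges numbered 0, …, x are present. No edge outside the tables is present.

By averaging, it suffices to consider a deterministic testing algorithm with exactly ph − 1 rounds. Each test is a disjunction of comparisons "x ≥ t", with at most one comparison per table. We reveal the symbols of each table in order. A comparison is *open* if the revealed symbols do not determine it. An open comparison becomes true if the next symbol of its table is STOP.

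*Answering the tests.* Initially every left vertex v is *intact*, and its *current table* is (v, 1, 0). Let b = ⌈3 ln n/η⌉. We handle a round in three steps.

1. For each test with no comparison known to be true, *select* b of its open comparisons, or all of them if there are fewer.
2. For each intact v, reveal the next symbol of its current table. The vertex ceases to be intact in any of the following cases:
   - the symbol is STOP;
   - a selected comparison in this table is still open;
   - the table is now complete, and a comparison has ever been selected in the next table on the path of v.

   If the table is complete and v is still intact, the next table becomes current.
3. While some selected comparison is open, reveal the next symbol of its table. Then declare a test positive if one of its comparisons is known to be true.

A test is answered wrongly only if b selected comparisons, in b different tables, all turn out false. This has probability at most (1 − η)^b ≤ n^{−3}. There are at most nD² tests in all, so every answer is right with probability 1 − o(1). We may therefore analyze the algorithm with these answers.

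*Counting progress.* An intact vertex advances by exactly one symbol per round. At the end, the last symbol of its last table is unrevealed. Its answer is then correct with conditional probability at most η + 1/Δ.

Put m = 2ph·b·nD/k. Call v *light* if at most m comparisons are ever selected in its tables. At least half of the left vertices are light.

Suppose that v is intact and that at most m of its comparisons have been selected so far. Then step 2 ends its intactness with probability at most η + m/Δ. Indeed, if the symbol does not complete the table, a given comparison stays open for at most one of the Δ digits. If it does complete the table, the Δ digits lead to Δ different tables, of which at most m have had a comparison selected.

Hence a given vertex is both light and answered correctly with probability at most ph(η + m/Δ). If the whole output is correct, at least k/2 vertices have both properties. By Markov's inequality, this has probability at most 2ph(η + m/Δ).

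Finally, ph ≤ D, so b = O(D²) and m = O(D⁴). The success probability is at most 1/5 + O(1/D) + o(1) < 1/2. ∎

For p ≤ polylog n and any budget of Õ(n) tests per round, Theorem 2 gives Ω(p log n / log log n) rounds. This matches Theorem 1.

## 4 Deletions, Parallel Computation and Other Consequences

In this section p ≤ polylog n. Theorem 1 extends to a robust randomized algorithm by fixing its coins first. Robustness is exactly what we need, because the stream x depends on those coins.

**Theorem 3.** Suppose that a problem has a robust p-pass semi-streaming algorithm with error δ, on streams with repeated edges as in Definition 2. Then it has robust algorithms for dynamic streams, with error at most δ + 1/N, that use

- (a) O(p log n / log log n) passes and Õ(n) space, or
- (b) O(p/γ) passes and Õ(n^{1+γ}) space, for any fixed 0 < γ ≤ 1.

*Proof.* Apply Theorem 1 with D = ⌈log n⌉ or D = ⌈n^γ⌉. Perform each round in one pass, keeping for each test W the number of insertions minus the number of deletions in W. This number is positive at the end exactly when W ∩ G ≠ ∅. The counters need polylog n bits each. The test results depend only on G, so the algorithm is robust. ∎

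Both parts are optimal for p = 1, up to constant factors in the number of passes. A minimum spanning forest can be maintained deterministically in one pass [11], with or without repetitions. Assadi, Kol and Zhang [7] prove that, for r = o(log n / log log n), an r-pass algorithm for this problem on dynamic streams needs n^{1+1/(2r−1)}/polylog n space, even with weights O(n²).

The simulation also characterizes the model.

**Corollary 1.** For any problem, the following are equivalent, where each algorithm has error o(1) and uses Õ(n) space:

1. a robust algorithm with polylog n passes over streams with repeated edges;
2. a testing algorithm with polylog n rounds of Õ(n) tests;
3. a robust algorithm with polylog n passes over dynamic streams.

*Proof.* Theorem 1 shows that 1 implies 2. The counters of Theorem 3 show that 2 implies 3; as in Definition 2, the coins are stored at the start. Every stream is a dynamic stream, so 3 implies 1. ∎

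Next we consider n machines with Õ(n) memory each. Every edge starts on one machine, and a machine may send and receive Õ(n) bits per round. In this model we can also avoid randomness.

**Theorem 4.** Under the hypothesis of Theorem 3, the machines can solve the problem in O(p log n / log log n) rounds with error at most δ + 1/N. If the streaming algorithm is deterministic, they can solve it deterministically in O(p log² n) rounds.

*Proof.* For the first statement, every machine runs Algorithm 3 with the same Õ(n) random bits. One machine can distribute these bits in two rounds. Each machine is responsible for polylog n of the tests in a round. It collects one bit per test from every machine, takes the disjunction, and sends the result to everyone.

For the second statement, take D = 2. It suffices to choose (Y, X) deterministically so that each round is good in the sense of Lemma 5. Let ℛ be the family of all exposed sets that could arise in the round, taken over all its blocks, all states, and all Y ⊆ X ⊆ U with |X| ≤ 2B. Then log|ℛ| = Õ(n). Put θ = 1/(18pD(⌈log n⌉ + 1)).

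By Hoeffding's inequality and a union bound, every nonempty weighted edge set has a *summary*. This is a multiset of O(θ^{−2} log|ℛ|) = Õ(n) of its edges in which the share of each member of ℛ is within θ of its share by weight. A summary can be found by exhaustive search.

Each machine summarizes its own edges. The summaries move up a binary tree, together with the weights they represent, and each internal node summarizes the weighted union of its children. The error at the root is at most 1/(18pD).

Apply Lemma 2 to the uniform distribution on the root's summary. By the union bound in Lemma 5, some sample (Y, X) gives every relevant exposed set measure at most ε ≤ 1/(18pD). The root finds such a sample by exhaustive search and sends it down the tree. The round is then good, and it has cost O(log n) rounds of communication. ∎

We close with a structural consequence. Sparse certificates [10] are a standard way to design semi-streaming algorithms. Lemmas 4 and 5 show that a form of certificate always exists for a deterministic semi-streaming algorithm that tolerates repetitions. Every G lies between a subgraph H with Õ(n) edges and a supergraph K\* described by Õ(n) bits, and one answer is acceptable for all graphs between H and K\*.

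## 5 Conclusion

We studied semi-streaming algorithms that tolerate repeated edges and do not rely on secret coins. For these algorithms, and for polylogarithmically many passes, sequential access saves at most a factor O(log n / log log n) over rounds of parallel tests, and sometimes it saves that much. The same factor bounds the cost of deletions and of distributing the input.

We make no claim about algorithms whose correctness needs secret coins. It remains open whether Theorems 3 and 4 hold for deterministic semi-streaming algorithms that require every edge to appear exactly once. Tests alone cannot prove this, as Section 2 shows. It would also be useful to know for which algorithms a disguise can be found in polynomial time.
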